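\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\mathsf{sign}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Tight Bounds for Statistical Active Learning of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balcan and Feldman introduced active statistical queries and used them to learn homogeneous halfspaces over the unit sphere in $\R^d$ to error $\eps$. Charging $1/\tau^2$ for a query of tolerance $\tau$, their algorithm costs $O(d^2\log(1/\eps))$ and has filter tolerance $\Omega(\eps)$. They asked for lower bounds in this model and whether it is as powerful as active learning from examples.

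We determine the optimal cost, up to a constant factor, for every filter tolerance. At filter tolerance $\eps$ it is $\Theta(d\log(1/\eps)+d^2\log\log(1/\eps))$.

We prove the same law for the number of labels used by any selective sampling algorithm that keeps only $k$ bits of each labeled example. The bound is tight simultaneously in $d$, $\eps$, $k$, the noise rate and the number of unlabeled examples, and is attained efficiently over all isotropic log-concave distributions. The lower bounds track the Fisher information of the posterior on the target. We control its growth using the Sobolev inequality, Busemann's random simplex inequality and the upper bound theorem for polytopes.
\end{abstract}

\section{Introduction}
An active learner saves labels by choosing which examples to have labeled. A statistical learner gains robustness by looking only at averages \cite{Kearns}. Balcan and Feldman \cite{BF} showed that the two can be combined. Their algorithms ask for averages, to within a tolerance $\tau$, over the examples that pass a filter of probability at least $\tau_0$. Every such algorithm can be made noise tolerant and differentially private. For homogeneous halfspaces over the unit sphere they use $O(d\log(1/\eps))$ queries with $\tau=\Omega(1/\sqrt d)$ and $\tau_0=\Omega(\eps)$. Answering these queries from fresh examples takes about $d^2\log(1/\eps)$ labels, whereas an unrestricted active learner needs only about $d\log(1/\eps)$ \cite{BL}.

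Their paper closes by asking whether active statistical algorithms are essentially as strong as unrestricted ones, and for techniques that give lower bounds against them. The passive techniques do not transfer well. Replacing an active query by a passive one shrinks its tolerance by a factor $\tau_0$, and this gives away exactly the savings that one wants to measure.

\subsection{Our Results}
We settle both questions quantitatively for the class $\cH_d$ of homogeneous halfspaces. Throughout, $d\ge4$, $\eps\le1/100$ and $L=\ln(1/\eps)$. We write $U$ for the uniform distribution on the unit sphere. All hidden constants are absolute.

The \emph{cost} of an algorithm whose queries have tolerances $\tau_1,\tau_2,\ldots$ is $\sum_i\tau_i^{-2}$. Up to a logarithmic factor, this is the number of labels spent by the direct simulation in \cite{BF}. Define
\[
Q(\lambda)=\int_\eps^1\left(d+\frac{d^2}{\ln(1+s^2/\lambda^2)}\right)\frac{ds}{s},
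\qquad
\Gamma(b)=dL+d^2\ln\left(1+\frac Lb\right).
\]
For $s\ge\lambda$ we have $\ln(1+s^2/\lambda^2)=\Theta(1+\ln(s/\lambda))$, and so
\begin{equation}\label{eq:QG}
Q(\lambda)=\Theta\big(\Gamma(1+\ln(\eps/\lambda))\big)\qquad\text{for }\lambda\le\eps .
\end{equation}

\begin{theorem}\label{thm:sq}
For every $\tau_0\in(0,1]$, the smallest cost of an active statistical algorithm with filter tolerance $\tau_0$ that learns $\cH_d$ over $U$ to error $\eps$ is $\Theta(Q(\tau_0))$.
\end{theorem}

Some special cases are as follows.
\begin{center}
\begin{tabular}{l|l}
filter tolerance & optimal cost\\ \hline
$1$ (passive queries) & $d^2/\eps^2$\\
$\eps$ & $d\log(1/\eps)+d^2\log\log(1/\eps)$\\
$\eps^2$ & $d\log(1/\eps)+d^2$\\
$\eps e^{-d}$ or less & $d\log(1/\eps)$
\end{tabular}
\end{center}
Thus the passive algorithm of \cite[Section 4.1]{BF} is optimal. In their active algorithm the coefficient of $d^2$ can be lowered from $\log(1/\eps)$ to $\log\log(1/\eps)$, and no further at the same filter tolerance. With $\eps=1/d$ and any inverse-polynomial filter tolerance the cost is $\Omega(d^2)$, although $O(d\log d)$ labels suffice for an unrestricted learner.

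One could hope to avoid this bound by a cleverer simulation, for instance one that shares labels between queries. Our second theorem counts labels directly. A \emph{$k$-bit sampler} sees a stream of $m$ unlabeled examples, selects some of them for labeling by arbitrary adaptive filters, and keeps an arbitrary $k$-bit summary of each labeled example. Labels are flipped independently with probability $\eta$.

\begin{theorem}\label{thm:bits}
There is a constant $C_*$ for which the following holds. Let $\eta\in[0,1/2)$ and $k\ge1$. Write the length of the stream as $m=\Lambda d^2/((1-2\eta)^2\eps)$, and let $b=k+\ln\Lambda$.
\begin{enumerate}
\item If $\Lambda\ge C_*\min\{d,1/\eta\}$, then every $k$-bit sampler that learns $\cH_d$ over $U$ to error $\eps$ requests $\Omega\big(\Gamma(b)/(1-2\eta)^2\big)$ labels.
\item If $\Lambda\ge C_*$ and $L\le e^d$, then there is a $k$-bit sampler that, given $\eta$, learns $\cH_d$ to error $\eps$ with $O\big(\Gamma(b)/(1-2\eta)^2\big)$ labels. It works over $U$ and over every isotropic log-concave distribution, and takes time polynomial in $d$ and $k$ per example.
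\end{enumerate}
\end{theorem}

The lower bound includes the noiseless case. It shows that one more bit per labeled example is worth the same as a constant factor more unlabeled data. For $L\le d$, matching an unrestricted learner requires either $\Omega(d)$ bits per example or $e^{\Omega(d)}$ unlabeled examples.

\smallskip
\noindent{\bf Techniques:} The double logarithm has a simple source. When the current error is $s$, restricting to a band around the current hypothesis uses up only a factor $s$ of the permitted filter probability. The remaining factor $\tau_0/s$ can be spent on making one coordinate of the example as large as $\sqrt{\log(s/\tau_0)}$ standard deviations. This amplifies the signal about the corresponding coordinate of the target. With $\tau_0=\eps$, the $j$-th round from the end then costs $d+d^2/j$, and the total is a harmonic sum.

The main work is to show that no other use of filters does better. A single query can be very sensitive to the target, for example when its filter is a thin band that happens to lie along the target hyperplane. We show that this can happen only for a small set of targets, and that a posterior with little Fisher information cannot concentrate on such a set. The outcome is a bound on the Fisher information gained in one step in terms of the amount already gathered. Integrating this bound gives $Q$.

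\subsection{Additional Related Work}
For unrestricted active learners, label complexity nearly linear in $d$ is known without noise \cite{DKM,BL} and, by efficient algorithms, with bounded noise \cite{YZ,ZL}. These algorithms use the whole of each labeled example. The standard lower bound is of order $dL$ \cite{KMT}, or $dL/(1-2\eta)^2$ with noise. Diakonikolas, Kane and Ma \cite{DKMa} prove a lower bound that degrades logarithmically with the size of the pool, as ours does. Their bound comes from the difficulty of finding the rare class of a biased halfspace, and gives nothing superlinear in $d$ for homogeneous ones. We are not aware of earlier lower bounds specific to active statistical queries.

The connection between passive statistical queries and learning from a few bits per example is well known \cite{BD,FGRVX,SVW}. So is the loss of a factor $d/k$ in passive estimation from $k$ bits per example \cite{BGMNW,BHO,ACST}. The closest work in technique is that of Barnes, Han and \"Ozg\"ur \cite{BHO}. They bound the Fisher information of a quantized sample uniformly over the parameter and then apply the van Trees inequality. We borrow their use of the chain rule and of subgaussian tails. A uniform bound is too weak in our setting, because it credits the first query with the sensitivity of the last. Bayesian Cram\'er--Rao bounds have been derived from logarithmic Sobolev inequalities in \cite{ALPC}. Our use of the upper bound theorem follows the sampling argument of Clarkson and Shor \cite{CS}.

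Our algorithms combine known tools: margin-based localization \cite{BBZ,BL}, its Gaussian form \cite{DKS}, coordinatewise reconstruction \cite{BF}, and a noise-corrected convex loss \cite{Byl,DGT}. Representing a vector by a random point of a cap around it is an idea from locally private mean estimation \cite{BDFKR,FT}. Here the filter does the work of finding that point.

\smallskip
\noindent{\bf Organization:} Section~\ref{sec:model} defines the two models, and Section~\ref{sec:lower} proves both lower bounds. The matching algorithms are in Sections~\ref{sec:uniform} and~\ref{sec:logc}. Two geometric lemmas are proved in Appendix~\ref{app}.

\section{Active Statistical Algorithms and $k$-Bit Samplers}\label{sec:model}
Let $h_w(x)=\sgn\la w,x\ra$. Examples $x$ are drawn from a distribution $D$, and the target is $h_w$ for a unit vector $w$. An algorithm \emph{learns to error $\eps$} if, for every target, with probability at least $2/3$ it outputs a hypothesis $h$ with $\pr_D[h\ne h_w]\le\eps$. The hypothesis need not be a halfspace.

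\begin{definition}[\cite{BF}]
An active statistical query consists of a filter $\chi(x)\in[0,1]$, a function $\phi(x,\ell)\in[-1,1]$ and a tolerance $\tau\in(0,1]$. Fix a filter tolerance $\tau_0$. If $\E_D\chi\ge\tau_0$, a valid answer is any number within $\tau$ of $\E_D[\chi(x)\phi(x,h_w(x))]/\E_D\chi$. Otherwise every answer is valid.
\end{definition}
An algorithm must succeed for all valid answers. Its cost is the largest value of $\sum_i\tau_i^{-2}$ over its executions. Queries that do not involve the label are free, and are of no use when $D=U$.

\begin{definition}
A $k$-bit sampler runs for at most $m$ steps. In each step it chooses a filter $\chi$ and a randomized encoder from labeled examples to $\{0,1\}^k$. A fresh $x\sim D$ is drawn. With probability $\chi(x)$ its noisy label $\ell$ is requested and the sampler receives the encoding of $(x,\ell)$. Otherwise it is told that the example was skipped. Its label complexity is the largest number of requests it can make.
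\end{definition}
The choices may depend on private coins and on everything received so far. There is no limit on time or memory, and no lower limit on $\E\chi$. A value in $[-1,1]$ can be replaced by a random sign with the same mean. Hence the direct simulations of \cite[Section 2]{BF}, with or without noise, can be run as $1$-bit samplers. If each label is shared by $k$ queries chosen before the example is drawn, the simulation is a $k$-bit sampler.

From now on $\beta=1-2\eta$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Lower bounds over the uniform distribution}\label{sec:lower}
In this section the target $w$ is drawn from $U$. The coins of the algorithm are independent of $w$, and we regard them as observed at the start.

\subsection{Preliminaries}
Let $S$ be the unit sphere and let $n=d-1$ be its dimension. Integrals, densities and the norms $\|\cdot\|_q$ refer to $U$, and gradients are taken along $S$. For bounded $f:S\to\R$ let
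\[
F_f(w)=\E_x[f(x)h_w(x)],\qquad P_f(w)=\E_x\big[f(x)\mathbf 1\{\la w,x\ra>0\}\big],
\]
and let $Rf(w)$ be the average of $f$ over the equator $S\cap w^\perp$. Put $\psi(y)=y(4+\ln(1/y))$, with $\psi(0)=0$. This function is concave and increasing on $[0,1]$.

The next two lemmas are proved in Appendix~\ref{app}. The first says that a query is sensitive to the target only if it puts weight on the target's equator.

\begin{lemma}\label{lem:grad}
If $|f|\le1$, then $F_f$ is Lipschitz and $\|\nabla F_f\|^2\le2\psi\big((R|f|)^2\big)$ almost everywhere.
\end{lemma}

The second says that few equators are heavy, and that even fewer are heavy while having little weight on one side. Its first part follows from Busemann's intersection inequality \cite{Bus}.

\begin{lemma}\label{lem:sections}
Let $f:S\to[0,1]$ and $\lambda=\E f$. Then $\int(Rf)^d\le\lambda^n$. Moreover, with $C_0=2e^7$, for all $y>0$,
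\[
\int_{\{P_f\le y\}}(Rf)^d\le(C_0\,y\lambda)^{n/2}.
\]
\end{lemma}

For a probability density $p$ on $S$ with Lipschitz square root, define
\[
K(p)=1+\frac{4}{n(n-2)}\int\|\nabla\sqrt p\|^2 .
\]
This is a rescaled Fisher information. A smooth bump of radius $s$ has $K(p)$ of order $1/s^2$. The sharp Sobolev inequality on the sphere \cite{Aub,Bec} states that
$\|u\|_{2n/(n-2)}^2\le\|u\|_2^2+\frac4{n(n-2)}\int\|\nabla u\|^2$ for $n\ge3$. With $u=\sqrt p$ it gives $\|p\|_{n/(n-2)}\le K(p)$. Interpolating with $\|p\|_1=1$ gives $\|p\|_{d/(d-2)}\le K(p)^{1-1/d}$. By H\"older's inequality, every set $A$ and function $Y\ge0$ satisfy
\begin{equation}\label{eq:holder}
\pr_p[A]\le K(p)\,U(A)^{2/n},\qquad \E_pY\le K(p)^{1-1/d}\,\|Y\|_{d/2}.
\end{equation}

Finally, fix a hypothesis $h$. Any two targets on which $h$ has error at most $\eps$ are at angle at most $2\pi\eps$. A cap of angular radius $\theta\le\pi/2$ has measure at most $\sin^n\theta$. Hence
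\begin{equation}\label{eq:cap}
U\{w:\pr[h\ne h_w]\le\eps\}\le(2\pi\eps)^n .
\end{equation}
By Fano's inequality, the transcript of any algorithm that learns to error $\eps$ therefore satisfies
\begin{equation}\label{eq:fano}
I(w;\text{transcript})\ge\tfrac23\,n\ln\frac1{2\pi\eps}-\ln2=\Omega(dL).
\end{equation}

\subsection{The progress made in one step}
Let $H(y)=y^{1-1/d}(4+\ln(1/y))$ for $0<y\le1$, and $H(y)=4$ for $y\ge1$. Define
\[
G_\lambda(z)=H(\lambda^2z)/\lambda^2 .
\]
Differentiation shows that $H$ is nondecreasing, $H(y)/y$ is nonincreasing, and $H(y)/\sqrt y$ is nondecreasing on $(0,1]$. The last fact uses $d\ge4$. Consequently $G_\lambda(z)$ is nondecreasing in $z$ and nonincreasing in $\lambda$, while $\lambda G_\lambda(z)$ is nondecreasing in $\lambda$ as long as $\lambda^2z\le1$. Note also that $\psi(\min\{1,y\}^{1-1/d})\le H(y)$.

\begin{lemma}\label{lem:step}
Let $p$ be a density with Lipschitz square root, and let $K=K(p)$.
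\begin{enumerate}
\item If $|f|\le1$ and $\E|f|\le\lambda$, then $\E_p\|\nabla F_f\|^2\le2\lambda^2G_\lambda(K)$.
\item If $0\le f\le1$, $\E f=\lambda>0$ and $0<\alpha\le1$, then
\[
\E_p\left[\frac{\|\nabla F_f\|^2}{\max\{\alpha,P_f/\lambda\}}\right]\le8C_0\,\lambda^2\,G_{\sqrt\alpha\lambda}(K).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r=R|f|\le1$. By Lemma~\ref{lem:sections} and \eqref{eq:holder}, $\E_pr^2\le\min\{1,\lambda^2K\}^{1-1/d}$. Lemma~\ref{lem:grad} and Jensen's inequality give $\E_p\|\nabla F_f\|^2\le2\psi(\E_pr^2)\le2H(\lambda^2K)$. This is the first claim.

For the second let $t=\max\{\alpha,P_f/\lambda\}\in[\alpha,1]$ and $Y=\alpha r^2/t$. Since $Y\le r^2$, we have $\psi(r^2)/t\le\psi(Y)/\alpha$. Split $S$ into the sets $\{2^{-i-1}<t\le2^{-i}\}$, where $1\le2^i\le1/\alpha$. On the $i$-th set $P_f\le2^{-i}\lambda$, so Lemma~\ref{lem:sections} gives
\[
\int r^dt^{-d/2}\le\sum_i2^{(i+1)d/2}\,(C_02^{-i}\lambda^2)^{n/2}\le4\cdot2^{d/2}\,\alpha^{-1/2}\,(C_0\lambda^2)^{n/2}.
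\]
Hence $\|Y\|_{d/2}\le4C_0(\alpha\lambda^2)^{1-1/d}$, and \eqref{eq:holder} gives $\E_pY\le\min\{1,4C_0(\alpha\lambda^2K)^{1-1/d}\}$. Because $\psi$ is increasing and $\psi(y)/y$ is decreasing, $\psi(\E_pY)\le4C_0H(\alpha\lambda^2K)$. By Lemma~\ref{lem:grad} and Jensen's inequality, the expectation in the claim is at most $2\psi(\E_pY)/\alpha$.
\end{proof}

We next add up the progress over an execution. Consider an experiment with a bounded number of steps. In each step an outcome $a$ is observed, from a finite set or a bounded interval. Its likelihood $q_a(w)$ is determined by the earlier observations, and $\sqrt{q_a}$ is Lipschitz in $w$ uniformly in $a$. The Fisher information of the step is
\[
J(w)=4\int\|\nabla\sqrt{q_a(w)}\|^2\,da,
\]
with a sum in the finite case. All posteriors in such an experiment have Lipschitz square roots.

\begin{lemma}\label{lem:potential}
Let $\lambda>0$ and $K_*=(9\eps)^{-2}$. Suppose that each step $i$ has a price $c_i\ge0$, determined by the earlier observations, such that the current posterior $p$ satisfies
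\[
\E_pJ\le c_i\,G_\lambda(K(p))\qquad\text{whenever }K(p)<K_* .
\]
If a hypothesis computed from the observations has error at most $\eps$ with probability at least $3/5$, then $\E\sum_ic_i\ge c\,Q(\lambda)-C\,dL$.
\end{lemma}
\begin{proof}
Let $p_a$ be the posterior after outcome $a$. Then
\[
\E_a\int\|\nabla\sqrt{p_a}\|^2=\iint\|\nabla(\sqrt p\sqrt{q_a})\|^2\,da\,dU=\int\|\nabla\sqrt p\|^2+\tfrac14\E_pJ .
\]
The cross term vanishes because $\int q_a(w)\,da=1$ for all $w$. Thus $\E_aK(p_a)=K(p)+\E_pJ/(n(n-2))$.

Let $\Phi(z)=\int_1^{\min\{z,K_*\}}du/G_\lambda(u)$. This function is concave and nondecreasing. By Jensen's inequality, step $i$ raises $\Phi(K(p))$ by at most $c_i/(n(n-2))$ in conditional expectation. This also holds when $K(p)\ge K_*$, since $\Phi$ is then at its maximum. The prior has $K=1$.

If the final posterior has $K<K_*$, then by \eqref{eq:holder} and \eqref{eq:cap} the conditional probability of success is at most $K_*(2\pi\eps)^2<1/2$. So the final posterior has $K\ge K_*$ with probability at least $1/5$. Substituting $u=1/s^2$, we get
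\[
\E\sum_ic_i\ge\frac{n(n-2)}5\,\Phi(K_*)=\frac{2n(n-2)}5\int_{9\eps}^1\frac{y}{H(y)}\,\frac{ds}s,\qquad\text{where }y=\lambda^2/s^2 .
\]
We claim that
\[
\frac y{H(y)}\ge\frac1{7\ln(1+1/y)}-\frac1d .
\]
For $y\ge1$ this follows from $\ln(1+1/y)\ge(\ln2)/y$. For $y=e^{-v}\le1$ the left side is $e^{-v/d}/(4+v)\ge1/(4+v)-1/d$, and $4+v\le7\ln(1+e^v)$.

It remains to extend the range of integration. Since $\ln(1+81v)\le81\ln(1+v)$, the integral of $1/(s\ln(1+s^2/\lambda^2))$ over $[\eps,9\eps]$ is at most $81$ times its integral over $[9\eps,81\eps]\subseteq[9\eps,1]$. As $n(n-2)=\Theta(d^2)$, the lemma follows.
\end{proof}

\subsection{Active statistical queries}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sq}]
Consider an algorithm of cost $T$. It makes at most $T$ queries. We answer $0$ whenever $\E\chi<\tau_0$, which reveals nothing. We answer the other queries in two different valid ways.

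First, round the true value to the nearest of $\lceil1/\tau\rceil$ fixed points. The transcript then has entropy at most $T$ given the coins, since $\ln\lceil1/\tau\rceil\le\tau^{-2}$. By \eqref{eq:fano}, $T=\Omega(dL)$.

Second, add to the true value an independent error with density $\tau^{-1}\cos^2(\pi u/(2\tau))$ on $[-\tau,\tau]$. The true value is a constant plus $F_f(w)/\tau_0$, where
\[
f(x)=\frac{\tau_0\,\chi(x)}{\E\chi}\cdot\frac{\phi(x,1)-\phi(x,-1)}2 .
\]
Here $|f|\le1$ and $\E|f|\le\tau_0$. The error density has a Lipschitz square root and Fisher information $\pi^2/\tau^2$. So $J=\pi^2\|\nabla F_f\|^2/(\tau\tau_0)^2$, and Lemma~\ref{lem:step}(1) gives
\[
\E_pJ\le2\pi^2\tau^{-2}\,G_{\tau_0}(K(p)).
\]
By Lemma~\ref{lem:potential}, $2\pi^2T\ge cQ(\tau_0)-CdL$. Together the two bounds give $T=\Omega(Q(\tau_0))$.
\end{proof}

\subsection{Samplers}
For samplers we no longer choose the noise in the answers. The Fisher information of an outcome is divided by its probability, and without label noise that probability can be tiny. The second part of Lemma~\ref{lem:step} handles this.

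\begin{proof}[Proof of Theorem~\ref{thm:bits}(1)]
Let the sampler have label complexity $T$. Unlabeled examples are independent of $w$, and a noisy label carries at most $\beta^2$ nats about $w$. So \eqref{eq:fano} gives
\begin{equation}\label{eq:easy}
\beta^2T=\Omega(dL).
\end{equation}
Since $\Gamma(b)\le2d^2L$, we may assume that $\beta^2T\le d^2L$.

Run the sampler with noise rate $\alpha=\max\{\eta,1/(15T)\}$, allowing at most $T$ requests. By coupling the labels, it succeeds with probability at least $2/3-1/15=3/5$. If $\eta\ge1/d$, then $1/\alpha\le\Lambda$. If $\eta<1/d$, then $\beta\ge1/2$ and $1/\alpha\le60d^2L\le\Lambda^2L$. In both cases
\begin{equation}\label{eq:alpha}
\ln(1/\alpha)\le2b+\ln L .
\end{equation}

Reveal each requested label along with its encoding. A step then has the outcome ``skipped'', whose probability does not depend on $w$, and at most $2^{k+1}$ outcomes $(j,\ell)$. For one of the latter let $f(x)=\chi(x)\pr[(x,\ell)\text{ is encoded as }j]$ and $\lambda=\E f$. These numbers $\lambda$ add up to $2\E\chi$, and we discard outcomes with $\lambda=0$. If $\ell=1$, the likelihood is
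\[
q=\alpha(\lambda-P_f)+(1-\alpha)P_f\ge\tfrac\lambda2\max\{\alpha,P_f/\lambda\}.
\]
Since $P_f=(\lambda+F_f)/2$, we have $\|\nabla q\|\le\beta\|\nabla F_f\|/2$. The case $\ell=-1$ is the same with $f(-x)$ in place of $f(x)$. By Lemma~\ref{lem:step}(2), the outcome contributes to $\E_pJ$ the amount
\[
\E_p\big[\|\nabla q\|^2/q\big]\le C\beta^2\lambda\,G_{\sqrt\alpha\lambda}(K),\qquad K=K(p).
\]

Set $\lambda_0=\eps e^{-2b}$ and $\lambda_1=\sqrt\alpha\lambda_0$. If $K<K_*$, then $\lambda_1^2K\le1$, and the monotonicity properties of $G$ give
\[
\lambda\,G_{\sqrt\alpha\lambda}(K)\le\max\{\lambda,\lambda_0\}\,G_{\lambda_1}(K).
\]
Thus Lemma~\ref{lem:potential} applies with parameter $\lambda_1$ and prices $c_i=C\beta^2(\E_x\chi_i(x)+2^k\lambda_0)$. The expectation of $\sum_i\E_x\chi_i(x)$ is the expected number of requests, which is at most $T$. Also $\beta^2m2^k\lambda_0=\Lambda2^kd^2e^{-2b}\le d^2e^{-b}$. Using \eqref{eq:easy}, we obtain
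\[
\beta^2T+d^2e^{-b}=\Omega(Q(\lambda_1)).
\]

By \eqref{eq:QG} and \eqref{eq:alpha}, $Q(\lambda_1)=\Omega(\Gamma(b+\ln L))$, and this is $\Omega(\Gamma(b))$. Indeed, if $b\ge\ln L$, the argument has at most doubled. Otherwise $L/(b+\ln L)\ge\sqrt L/2$, and $\ln(1+\sqrt L/2)=\Omega(\ln(1+L))$. Finally, $\Gamma(b)\ge d^2/(2b)$ and $b\ge\ln C_*$. So for large $C_*$ the term $d^2e^{-b}$ can be absorbed, leaving $\beta^2T=\Omega(\Gamma(b))$.
\end{proof}

\section{An optimal statistical algorithm over the uniform distribution}\label{sec:uniform}
It is convenient to describe queries in Gaussian space. In this section $x\sim N(0,I_d)$, and $\gamma$ is the standard normal density on $\R$.

\begin{lemma}\label{lem:normal}
Let $f:\R^d\to[-M,M]$ satisfy $\E|f|\le1$. Then $\E[f(x)h_w(x)]$ can be found to within $\tau$ by one active query over $U$ with filter tolerance $\tau_0$ and tolerance $\tau/\max\{1,M\tau_0\}$.
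\end{lemma}
\begin{proof}
For $u\in S$ let $\bar f(u)=\E[f(\|x\|u)]/\max\{1,M\tau_0\}$. Then $|\bar f|\le1/\tau_0$ and $\E_U|\bar f|\le1$. Some convex combination $g$ of $|\bar f|$ and the constant $1/\tau_0$ has mean $1$. Take $\chi=\tau_0g$ and $\phi(u,\ell)=\ell\bar f(u)/g(u)$, with $0/0=0$. The value of this query is $\E_U[\bar fh_w]=\E[fh_w]/\max\{1,M\tau_0\}$.
\end{proof}

\subsection{Learning to constant accuracy}
Conditioning on $x_i\approx a$ multiplies the effect of $w_i$ on the label by about $a$, until the effect saturates at $|w_i|\approx1/a$. Only $O(a^2)$ coordinates are that large, and we measure those again with smaller values of $a$.

\begin{lemma}\label{lem:coarse}
Let $a\le\sqrt d$ be a power of two. Put $M_1=1$ and $M_a=e^{3a^2}$ for $a\ge2$. A vector $u$ with $\|u-w\|\le1/10$ can be computed from at most $7d$ adaptively chosen values $\E[fh_w]$, each given to within $a/(1000\sqrt d)$, where $\E|f|\le1$ and $|f|\le M_a$.
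\end{lemma}
\begin{proof}
Fix a coordinate $i$ and a scale $t\in\{1,2,4,\ldots,a\}$. For $t=1$ take $f=\sgn(x_i)$. Its value is $g_1(w_i)$, where $g_1(r)=\frac2\pi\arcsin r$. For $t\ge2$ take the indicator of $x_i\in[t,2t]$ divided by its probability. That probability is at least $t\gamma(2t)\ge e^{-3t^2}$. The value is $g_t(w_i)$, where
\[
g_t(r)=\E\left[2\int_0^{x_ir/\sqrt{1-r^2}}\gamma(y)\,dy\ \Big|\ x_i\in[t,2t]\right].
\]
Each $g_t$ is increasing and has $g_t'\ge t/20$ on $(-1/t,1/t)$. For $t\ge2$ this holds because $g_t'\ge2t\gamma(4/\sqrt3)$ there.

Let $\delta=a/(50\sqrt d)\le1/50$. Clip the answer to $[g_t(-1/t),g_t(1/t)]$ and invert $g_t$. The result $\hat r$ is within $\delta/t$ of $w_i$ clipped to $[-1/t,1/t]$.

Start with $t=a$. If $t=1$ or $|\hat r|\le3/(4t)$, then $|w_i|\le1/t$, and we set $u_i=\hat r$. Otherwise $|w_i|\ge1/(2t)$, and we halve $t$ and repeat. If we stop at $t=a$, the error is at most $\delta/a$. If we stop at $t<a$, then $|w_i|\ge1/(4t)$ and the error is at most $4\delta|w_i|$. Therefore
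\[
\|u-w\|^2\le d\delta^2/a^2+16\delta^2\le17/2500<1/100 .
\]
At most $4t^2$ coordinates cause a halving at scale $t$. So the number of queries is at most $d+\sum_t4t^2\le7d$.
\end{proof}

\subsection{Learning to error $\eps$}
\begin{algorithm}[h]
\caption{Learning $\cH_d$ over $U$ at cost $O(Q(\tau_0))$}\label{alg}
\begin{algorithmic}[1]
\STATE Let $v$ be any unit vector.
\FOR{$s=1,\frac12,\frac14,\ldots$ as long as $s>\eps$}
\STATE Let $A=I-(1-s)vv^\top$.
\STATE Let $a\le\sqrt d$ be the largest power of two with $M_a\le\max\{1,s/\tau_0\}$.
\STATE Apply Lemma~\ref{lem:coarse} to the target $w'=Aw/\|Aw\|$ to obtain $u$.
\STATE Set $v=A^{-1}u/\|A^{-1}u\|$.
\ENDFOR
\RETURN $h_v$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sq}]
We analyze Algorithm~\ref{alg}. The density $\rho$ of $Ax$ relative to $N(0,I_d)$ is at most $1/s$, and
\[
\E[f(x)h_{w'}(x)]=\E[f(x)h_w(Ax)]=\E[\rho(x)f(A^{-1}x)h_w(x)].
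\]
The function $\rho(x)f(A^{-1}x)$ has mean absolute value $\E|f|$ and is bounded by $M_a/s$. By Lemmas~\ref{lem:normal} and~\ref{lem:coarse} and the choice of $a$, round $s$ costs
\[
O\left(\frac{d^2}{a^2}\max\{1,\tau_0/s\}^2\right)=O\left(d+\frac{d^2}{\ln(1+s^2/\tau_0^2)}\right).
\]
The right side changes by at most a constant factor when $s$ is halved. So the total cost is $O(Q(\tau_0))$.

We show by induction that round $s$ ends with $\|v-w\|\le s/2$. It suffices to show that $A^{-1}u$ is a positive multiple of a vector within $s/4$ of $w$. For $s=1$ this is Lemma~\ref{lem:coarse}. A later round starts with $\|v-w\|\le s$, so $\|Aw\|\le\sqrt2s$. Write $\|Aw\|u=Aw+\xi_0v+\xi$, where $\xi\perp v$ and $\xi_0^2+\|\xi\|^2\le s^2/50$. Then
\[
\|Aw\|\,A^{-1}u=(1+\xi_0/s)\,w+\xi+(\xi_0/s)(v-w).
\]
The coefficient $1+\xi_0/s$ is at least $4/5$. The other terms have total norm at most $\|\xi\|+|\xi_0|\le s/5$. This completes the induction. The last round has $s\le2\eps$, so the output satisfies $\|v-w\|\le\eps$ and has error at most $\eps$.
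\end{proof}

\section{An optimal sampler over log-concave distributions}\label{sec:logc}
\subsection{Preliminaries}
We use one fact about isotropic log-concave distributions \cite{LV,KLS}.

\begin{lemma}\label{lem:logc}
There is $c_0\in(0,1)$ such that every marginal of dimension at most three of an isotropic log-concave distribution has density at least $c_0$ on the ball of radius $c_0$ about the origin, and at most $e^{-c_0\|x\|}/c_0$ everywhere.
\end{lemma}

The next lemma turns both spare unlabeled examples and spare bits into information about $x$.

\begin{lemma}\label{lem:sketch}
Let $\nu\in(0,1/2]$, $R_0>0$ and $\omega(x,\ell)\in[-1,1]$. There is a random choice of filter and $k$-bit encoder that selects each $x$ with $\|x\|\le R_0$ with probability exactly $\nu$. On selection, it lets the sampler compute a vector $V=\sigma(x+Z)$ with the following properties. Given $(x,\ell)$ and selection, the sign $\sigma$ and the vector $Z$ are independent, $\E\sigma=\omega(x,\ell)$ and $\E Z=0$. For every unit $u$, $\la u,Z\ra$ has subgaussian norm $O\big(R_0/\sqrt{k+\ln(1/\nu)}\big)$.
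\end{lemma}
\begin{proof}
One bit carries $\sigma$. Extend $x/R_0$ by a nonnegative coordinate to a unit vector $\hat x\in\R^{d+1}$. It suffices to produce an unbiased estimate of $\hat x$ whose error has subgaussian norm $O(1/\sqrt{k+\ln(1/\nu)})$ in every direction.

Suppose that $k\le1+\ln(1/\nu)$. Choose $a\ge0$ with $\pr[N(0,1)\ge a]=\nu$. The sampler draws a fresh $g\sim N(0,I_{d+1})$ and uses the filter $\la g,\hat x\ra\ge a$. Given $x$ and selection, $g=\zeta\hat x+g'$. Here $g'$ is standard Gaussian on $\hat x^\perp$, and $\zeta$ is an independent standard normal conditioned to exceed $a$. We have $\pr[\zeta>a+t]\le e^{-t^2/2}$ and $\E\zeta\ge\max\{a,\sqrt{2/\pi}\}=\Omega(\sqrt{\ln(1/\nu)})$. So $g/\E\zeta$ is the required estimate.

Otherwise select with an independent coin. Draw independent Gaussian vectors $g_1,\ldots,g_{k-1}$ and encode the signs of $\la g_j,\hat x\ra$. The average of the vectors $\sqrt{\pi/2}\,\sgn\la g_j,\hat x\ra\,g_j$ is the required estimate, by the previous calculation with $a=0$.
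\end{proof}

\subsection{Active learning algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:bits}(2)]
Multiplying by an independent random radius turns $U$ into $N(0,I_d)$ and preserves labels. So let $D$ be isotropic log-concave. Let $R_0=M\sqrt d$, and for a scale $s$ put
\[
\nu_s=\sqrt{\frac{\eps}{\Lambda s}},\qquad b_s=\min\{d,\ k+\ln(1/\nu_s)\},\qquad N_s=\left\lceil\frac{C_1d^2}{\beta^2b_s}\right\rceil .
\]
The constants $M$, $C_1$ and $C_*$ are taken large, in this order.

\smallskip\noindent{\bf Initialization.}
Let $\mu=\E[h_w(x)x\mid\|x\|\le R_0]$. For all large $M$ we have $\|\mu\|\le2$ and $\la\mu,w\ra\ge c$, by isotropy and Lemma~\ref{lem:logc}. Apply Lemma~\ref{lem:sketch} with $\nu=\nu_1$ and $\omega=\ell$, and average $N_1$ of the vectors $V$. The average has mean $\beta\mu$ and mean squared error $O(d^2/(b_1N_1))=O(\beta^2/C_1)$. So with probability at least $9/10$ its direction $v$ makes an acute angle with $w$ whose tangent is at most a constant $s_0\ge1$. This constant does not depend on $M$.

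\smallskip\noindent{\bf One round.}
Suppose that $w$ is a positive multiple of $v+z^*$, where $z^*$ lies in $\mathcal C=\{z\perp v:\|z\|\le s\}$ and $s\le s_0$. We show how to halve $s$. Let $B=\{x:|\la v,x\ra|\le s\}$ and $B'=B\cap\{\|x\|\le R_0\}$. By Lemma~\ref{lem:logc}, $\pr[B]=\Theta(s)$, and for every unit $u$,
\begin{equation}\label{eq:tail}
\pr[x\in B,\ |\la u,x\ra|>t]=O(se^{-ct}).
\end{equation}
Hence $\E[\|x\|^2\mathbf 1_B]=O(sd)$, so $\pr[B\setminus B']=O(s/M^2)$ and $\pr[B']=\Theta(s)$. Define
\[
\cL(z)=\tfrac12\,\E\big[\,|\la v+z,x\ra|-h_w(x)\la v+z,x\ra\ \big|\ B'\,\big].
\]
This function is convex, its integrand is nonnegative, and $\cL(z^*)=0$. With $\kappa=1/(4s_0)$, we claim that
\begin{equation}\label{eq:growth}
z\in\mathcal C\text{ and }\|z-z^*\|\ge\kappa s\quad\text{imply}\quad\cL(z)=\Omega(s).
\end{equation}
To see this, write the projection of $x$ onto the span of $v,z,z^*$ as $x_0v+x'$ with $x'\perp v$. Let $r=c_0/(3s_0)$, and consider the event
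\[
\|x'\|\le r,\qquad\la z-z^*,x'\ra\ge\tfrac r2\|z-z^*\|,\qquad-\tfrac14\kappa sr<x_0+\la z^*,x'\ra<0 .
\]
On this event $|x_0|\le2sr$, so $x\in B$ and the projection has norm at most $c_0$. The projections that satisfy these conditions form a set of volume $\Omega(s)$. So the event has probability $\Omega(s)$, and for large $M$ at least half of this probability lies in $B'$. On the event, $h_w(x)=-1$ and $\la v+z,x\ra\ge\kappa sr/4$. This proves \eqref{eq:growth}.

Run $N=N_s$ steps of projected stochastic gradient descent on $\mathcal C$. At the iterate $z_i$, obtain $V_i$ from Lemma~\ref{lem:sketch}, with the filter restricted to $B'$, with $\nu=\nu_s$, and with
\[
\omega(x,\ell)=\tfrac12\big(\beta\,\sgn\la v+z_i,x\ra-\ell\big).
\]
The selected example has law $D$ conditioned on $B'$. Given the past, the mean $\bar V_i$ of $V_i$ is therefore a subgradient of $\beta\cL$ at $z_i$. Let $\Delta=\sqrt{d/b_s}\ge1$. By \eqref{eq:tail} and Lemma~\ref{lem:sketch}, $\la u,V_i\ra$ has conditional subexponential norm $O(\Delta)$ for unit $u$. Since $\|V_i\|^2\le2R_0^2+2\|Z\|^2$, the variable $\|V_i\|^2$ has conditional subexponential norm $O(d\Delta^2)$.

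Take the step size $\theta=s/(\Delta\sqrt{dN})$. By convexity and the usual regret bound, the average iterate $\bar z$ satisfies
\[
N\beta\cL(\bar z)\le\frac{2s^2}\theta+\frac\theta2\sum_i\|V_i\|^2+\sum_i\la\bar V_i-V_i,\,z_i-z^*\ra .
\]
We have $N\ge d$. For any fixed $C'$, Bernstein's inequality for martingales bounds the right side by $O(s\Delta\sqrt{dN})$, except with probability $e^{-C'd}$. Then $\cL(\bar z)=O(s/\sqrt{C_1})$, and for large $C_1$, \eqref{eq:growth} gives $\|\bar z-z^*\|<\kappa s\le1/4$. The angle between $v+\bar z$ and $w$ is thus acute, with sine at most $\kappa s$ and tangent at most $s/2$. We replace $v$ by the direction of $v+\bar z$.

\smallskip\noindent{\bf Totals.}
Run the rounds $s=s_0,s_0/2,\ldots$ as long as $s>c\eps$. By Lemma~\ref{lem:logc}, the error of a halfspace is at most a constant times its angle to $w$. So the final error is at most $\eps$ if $c$ is small. For large $C_*$, every $\nu_s$ is at most $1/2$. There are $O(L)=O(e^d)$ rounds, and for a suitable $C'$ all of them succeed with probability at least $9/10$.

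In the $j$-th round from the end, $k+\ln(1/\nu_s)=\Omega(b+j)$. The initialization needs at most a constant times the labels of the first round. So the number of labels is
\[
O\Big(\beta^{-2}\sum_{j\le O(L)}\Big(d+\frac{d^2}{b+j}\Big)\Big)=O\big(\Gamma(b)/\beta^2\big).
\]
The expected number of examples read is
\[
O\Big(\sum_s\frac{N_s}{s\nu_s}\Big)=O\Big(\frac{d^2}{\beta^2}\sum_s\sqrt{\frac\Lambda{\eps s}}\Big)=O\big(m/\sqrt\Lambda\big).
\]
For large $C_*$, the stream runs out with probability at most $1/10$. The three failure probabilities add up to less than $1/3$.
\end{proof}

\section{Discussion}
For homogeneous halfspaces, statistical access keeps the logarithmic dependence on $1/\eps$ of active learning. It adds a term $d^2\ln(1+L/b)$, where $b$ counts the bits learned about each labeled example through either the filter or the summary. The gap is polynomial, so it does not rule out a general equivalence with example-based learning up to polynomial factors.

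Our label bound does not cover simulations that store labeled examples and return to them with new queries. It is open whether the same trade-off holds if each stored example may be consulted $k$ times, one bit at a time. We also do not know whether the cost $Q(\tau_0)$ can be attained by active statistical queries over every isotropic log-concave distribution.

\appendix
\section{Proofs from Section~\ref{sec:lower}}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Two halfspaces at angle $\theta$ disagree with probability $\theta/\pi$, so $F_f$ is Lipschitz. Let $\kappa_d\le\sqrt{n/(2\pi)}$ be the density of $\la w,x\ra$ at $0$, and let $\E^w$ denote the average over $x\in S\cap w^\perp$. For continuous $f$, differentiating the integral over a moving hemisphere gives
\[
\nabla F_f(w)=2\kappa_d\,\E^w[f(x)\,x].
\]
By Fubini's theorem, both $F_f$ and the right side depend continuously on $f$ in $L^1(U)$. So for bounded measurable $f$ the identity holds for the weak gradient, and hence almost everywhere.

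Let $r=R|f|(w)$, which we may assume is positive, and let $u\perp w$ be a unit vector. Under $\E^w$, the even moments of $\sqrt n\la u,x\ra$ are at most those of a standard normal. So $\E^w\exp(n\la u,x\ra^2/4)\le\sqrt2$. Jensen's inequality for the density $|f|/r\le1/r$ gives
\[
\E^w\left[\frac{|f(x)|}r\cdot\frac{n\la u,x\ra^2}4\right]\le\ln\frac{\sqrt2}r .
\]
By the Cauchy--Schwarz inequality, $(\E^w[f(x)\la u,x\ra])^2\le(4r^2/n)\ln(\sqrt2/r)$. Hence
\[
\|\nabla F_f(w)\|^2\le\frac4\pi\,r^2\ln\frac2{r^2}\le2\psi(r^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sections}]
We may assume that $\lambda>0$. Let $\lambda'=\E f^{d/n}\le\lambda$, and let $\mu$ be the distribution with density $f^{d/n}/\lambda'$. Draw $n$ independent points from $\mu$, and let $W$ be a uniformly chosen unit normal to their span. We first show that
\begin{equation}\label{eq:density}
W\text{ has density at least }(Rf)^d/\lambda'^{\,n}.
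\end{equation}
This is the classical argument of Busemann \cite{Bus}. Let $B=\{tx:x\in S,\ 0\le t\le f(x)^{1/n}\}$. The direction of a uniform point of $B$ has law $\mu$. Up to factors depending only on $d$, the volume of $B$ is $\lambda'$ and the $n$-dimensional volume of $B\cap w^\perp$ is $Rf(w)$. By the Blaschke--Petkantschin formula \cite[Theorem 2.1]{DPP}, the density of $W$ at $w$ is a dimensional constant times
\[
\mathrm{vol}(B)^{-n}\int_{(B\cap w^\perp)^n}|\det(x_1,\ldots,x_n)|\,dx_1\cdots dx_n ,
\]
where the determinant is taken in $w^\perp$. The random simplex inequality for bounded measurable sets \cite[Corollary 4.2]{DPP} says that this integral is at least a dimensional constant times $\mathrm{vol}_n(B\cap w^\perp)^{n+1}$, with equality for centered balls. For $f\equiv1$ equality holds and $W$ is uniform, so the constants multiply to $1$. This proves \eqref{eq:density}. Integrating it gives the first claim.

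Next let $\xi=\mu\{x:\la W,x\ra>0\}$. We show that for all $t>0$,
\begin{equation}\label{eq:shallow}
\pr[\xi\le t]\le(C_0t)^{n/2}.
\end{equation}
We may assume that $t\le1/2$. Draw $N=\lceil n/t\rceil\ge2n$ independent points from $\mu$. Almost surely every $d$ of them are linearly independent. Count the pairs consisting of $n$ of the points and a unit normal to their span that has all the other points on its negative side. The expected count is $2\binom Nn\E(1-\xi)^{N-n}$.

If such a pair exists, the points generate a cone over an $n$-dimensional polytope with at most $N$ vertices, and the pairs correspond to its facets. By the upper bound theorem \cite{McM}, such a polytope has at most $2\binom N{\lfloor n/2\rfloor}$ facets. Using $(1-t)^{-N}\le e^{2tN}\le e^{3n}$, we obtain
\[
\pr[\xi\le t]\le e^{3n}\,\frac{\binom N{\lfloor n/2\rfloor}}{\binom Nn}\le e^{3n}\left(\frac{2eN}n\right)^{n/2}\left(\frac nN\right)^n\le(2e^7t)^{n/2},
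\]
which is \eqref{eq:shallow}.

Finally, $f^{d/n}\le f$ implies $\xi\le P_f(W)/\lambda'$. By \eqref{eq:density} and \eqref{eq:shallow},
\[
\int_{\{P_f\le y\}}(Rf)^d\le\lambda'^{\,n}\,\pr[\xi\le y/\lambda']\le(C_0\,y\lambda')^{n/2}\le(C_0\,y\lambda)^{n/2}.\qedhere
\]
\end{proof}
\end{document}
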